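# Sequencing Depth in Globally Concerned Quantile Regression with Compositional Covariates: Minimax Rates, Optimal Designs and Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-contrast quantile regression treats compositions as observed, whereas a sequencing study records only read counts. We determine what this costs. Suppose that the counts are Poisson with mean of order $D$ for each taxon, that $s$ of $p$ taxa are relevant on an interval of quantile levels, and that the conditional distribution function of the response has $r\ge2$ derivatives. Under design and density conditions, growth conditions on $s$ and $p$, and for $D$ above a large multiple of $\log n$, the minimax rate for the coefficient functions is $\sqrt{s\log p/n}+(D\log n)^{-r/2}$. The error-free rate therefore requires polynomial depth. When a total depth $R$ is divided among subjects in advance, the best attainable rate is $(s\log p/R)^{r/(2r+1)}$. It is attained by power-law depths, and every common depth is polynomially worse. For bounded $s$ we obtain two further separations. With sequential sequencing and polynomially many taxa, one quantile level can be estimated at rate $R^{-1/2}$ up to logarithms, while an interval of levels cannot. At logarithmic depth, the signal strength needed for variable selection is $(\log n)^{-r}$ when the model is assumed on a compact subinterval of $(0,1)$, but $(\log p/n)^{1/4}$ when it is assumed at all levels.

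**Key words and phrases:** Compositional covariates; Globally concerned quantile regression; Longitudinal data; Minimax rate; Sequencing depth

## 1. Introduction

Microbiome studies often ask which taxa are associated with a biomarker, and in which part of its distribution. The log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014) is the usual way to relate a response to a composition. Penalized quantile regression over a continuum of levels (Belloni and Chernozhukov, 2011; Zheng et al., 2015) allows the effects to vary across the distribution. Ma et al. (2023) combined the two for longitudinal data and proved a uniform oracle rate and global model selection consistency. Du et al. (2026) studied computation for the same model.

This theory takes the compositions as known. In practice they are inferred from finitely many reads, and rare taxa produce small counts and zeros. Ma et al. (2023), for example, replace undetected abundances by $10^{-20}$. One would like to know how deeply a specimen must be sequenced before the quantile coefficients can be recovered, how a fixed number of reads should be spent, and whether selecting taxa is easier than estimating their effects.

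For the conditional mean, Shi et al. (2022) introduced a regression model based on counts and obtained minimax rates when the depth grows sufficiently fast. Zhao and Wang (2024) developed inference under lognormal measurement errors. For quantile regression with continuous measurement errors, Wei and Carroll (2009) and Wang et al. (2012) proposed consistent estimators. Deconvolution rates for a univariate distribution are given by Fan (1991), Hall and Lahiri (2008) and Dattner et al. (2011). To our knowledge, the three questions above have not been answered for quantile regression.

In this work, we answer them for Poisson counts with bounded log-intensities and a conditional distribution function with $r\ge2$ derivatives. The full conditions are in Section 3, and the upper bounds require depths above a multiple of $\log n$.

First, we find the minimax rate at a common depth $D$. The error-free rate $\sqrt{s\log p/n}$ is attainable if and only if
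$$D\gtrsim \frac{1}{\log n}\Big(\frac{n}{s\log p}\Big)^{1/r}.$$
When zeros are common because the depth is bounded, no treatment of them gives a minimax rate better than $(\log n)^{-r}$. For bounded $s$ and polynomial $p$, we also find the rate for unequal depths, up to logarithmic factors.

Second, we solve the design problem in order of magnitude. An optimal fixed design has many shallow specimens and a few deep ones. For an interval of levels, the exponent of the budget cannot be improved even by choosing depths sequentially after seeing the responses. For a single level, with bounded $s$ and polynomial $p$, sequential sequencing restores a nearly parametric rate.

Third, for bounded $s$ we find the signal strength needed for variable selection. If the linear model holds at all levels, a taxon can be selected even when its effect is polynomially smaller than the minimax estimation error. This gain is lost when the model is assumed only on a compact subinterval of $(0,1)$, however long.

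Several ingredients are borrowed. Correcting a smoothed quantile score follows Wang et al. (2012). The Fourier inversion follows Dattner et al. (2011), the frequency-dependent weights follow Delaigle and Meister (2008), and the thresholding iteration follows Jain et al. (2014). Unequal and sequential allocation of effort is familiar in nested simulation. There the exponents $1/3$, $2/5$ and $1/2$ occur as upper bounds for estimating one probability (Gordy and Juneja, 2010; Giles and Haji-Ali, 2019), corresponding to our case $r=2$. Our sequential design adapts the latter work, with the randomization of Rhee and Glynn (2015). The use of second moments goes back to random coefficient regression (Hildreth and Houck, 1968).

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

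## 2. Methodology

### 2.1 Log-contrast quantile regression with read counts

There are $n$ independent subjects. Subject $i$ has a nonrandom number $m_i$ of visits, with $1\le m_i\le\bar m$, and its specimens are sequenced at a known depth $D_i$. At visit $t$ we observe a response $Y_{it}$ and counts $N_{it1},\dots,N_{itp}$. Given $Y_{it}$ and a latent vector $Z_{it}\in\mathbb R^p$, these counts are independent, with
$$N_{itj}\sim\text{Poisson}(D_i e^{Z_{itj}}).$$
The latent composition is $W_j=e^{Z_j}/\sum_l e^{Z_l}$. Each pair $(Y_{it},Z_{it})$ has the law of a generic pair $(Y,Z)$. Dependence within a subject is unrestricted.

Let $V=(1,Z^\top)^\top$, and let $\Delta\subset(0,1)$ be a compact interval of positive length. We assume
$$Q_Y(\tau\mid Z)=V^\top\gamma(\tau)=\alpha(\tau)+Z^\top\beta(\tau),\qquad \sum_{j=1}^p\beta_j(\tau)=0,\qquad\tau\in\Delta. \tag{2.1}$$
The constraint gives $Z^\top\beta=(\log W)^\top\beta$. Thus (2.1) is the model of Ma et al. (2023) with the intercept as the only regular covariate. The relevant set is $S_\Delta=\{j:\beta_j(\tau)\ne0\text{ for some }\tau\in\Delta\}$, and $|S_\Delta|\le s$.

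We write $\|\cdot\|$ for the Euclidean norm. A constant $B\ge1$ bounds $\|Z\|_\infty$ and $\|\gamma(\tau)\|$.

### 2.2 A corrected quantile score

The coefficient $\gamma(\tau)$ is a root of $\Psi_\tau(b)=E[V\{I(Y\le V^\top b)-\tau\}]$. For a count $N$ at depth $D$ and $a\in\mathbb C$, put
$$A(a;N)=D^{-a}\frac{\Gamma(N+1)}{\Gamma(N+1-a)}\quad\text{if }\ \tfrac12e^{-B}D\le N\le 2e^BD,$$
and $A(a;N)=1$ otherwise. This is a falling factorial of complex order. For $a\in\mathbb C^{p+1}$, the product $\mathbf A_{it}(a)=e^{a_0}\prod_jA(a_j;N_{itj})$ is nearly unbiased for $e^{a^\top V_{it}}$. Hence
$$T_i(\omega,b)=\frac1{m_i}\sum_{t=1}^{m_i}e^{\mathrm i\omega Y_{it}}\,\nabla\mathbf A_{it}(-\mathrm i\omega b)$$
estimates $E[Ve^{\mathrm i\omega(Y-V^\top b)}]$.

Shallow specimens are informative only at low frequencies. We measure the effective sample size at frequency $\omega$ by
$$\nu(\omega)=\sum_{i=1}^n e^{-\omega^2/D_i}.$$
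Let $c_0=(8B^2e^B)^{1/2}$. Set $w_i(\omega)=1/n$ for $\omega\le1$ and $w_i(\omega)=e^{-c_0^2\omega^2/D_i}/\nu(c_0\omega)$ for $\omega>1$. Fix an even smooth function $\kappa$, supported in $[-1,1]$ and equal to one near zero. For a cutoff $\Omega\ge1$, define
$$\hat\Psi_\tau(b)=\frac{1/2-\tau}{n}\sum_iT_i(0,b)-\frac1\pi\int_{1/n}^\infty\kappa\Big(\frac{c_0\omega}\Omega\Big)\sum_iw_i(\omega)\operatorname{Im}T_i(\omega,b)\,\frac{d\omega}\omega. \tag{2.2}$$

### 2.3 Computation

Let $H_{s'}$ keep the $s'$ coordinates of largest modulus, and let $\Pi$ be the projection onto $\{\|b\|\le B\}$. Starting from $b=0$, repeat
$$b\leftarrow\Pi H_{s'}\{b-\lambda\hat\Psi_\tau(b)\} \tag{2.3}$$
$\lceil K\log n\rceil$ times, with $s'=K(s+1)$. The step size $\lambda$ and the integer $K$ depend only on $B$. Finally, project the slopes onto the zero-sum hyperplane, and call the result $\hat\gamma(\tau)$. Although (2.2) need not be the gradient of a convex function, no initial estimator is required.

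## 3. Theoretical Results

Fix an integer $r\ge2$. Let $F(y\mid Z)$ and $f(y\mid Z)$ be the conditional distribution function and density of $Y$.

**(C1)** $\|Z\|_\infty\le B$, $EY^2\le B$ and $\sup_\Delta\|\gamma(\tau)\|\le B$.

**(C2)** $E(v^\top V)^2\ge1/B$ and $E(v^\top V)^4\le B$ for every unit vector $v$.

**(C3)** $f\le B$, and $f(y\mid Z)\ge1/B$ whenever $|y-V^\top\gamma(\tau)|\le1/B$ for some $\tau\in\Delta$.

**(C4)** $F(\cdot\mid Z)$ is $r$ times continuously differentiable, and $E\sup_y|F^{(r)}(y\mid Z)|^2\le B$.

Let $\mathcal P$ be the class of laws satisfying (2.1), $|S_\Delta|\le s$ and (C1)–(C4). Let $\mathcal P^*\subset\mathcal P$ be the all-level class. In it, (2.1) and $\|\gamma(\tau)\|\le B$ hold for every $\tau\in(0,1)$, $\beta_j\equiv0$ on $(0,1)$ for $j\notin S_\Delta$, and

**(C5)** $E(Z^\top HZ+v^\top V)^2\ge\|H\|_F^2/B$ for every symmetric matrix $H$ and every $v$.

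All our lower bounds use designs satisfying (C5), so this condition does not account for any difference between the classes.

The *minimax rate* $\mathfrak R$ of a class is the infimum of those $\epsilon$ for which some estimator satisfies $\sup_\Delta\|\hat\beta(\tau)-\beta(\tau)\|\le\epsilon$ with probability at least $0.9$, under every law in the class and every within-subject dependence.

The constants $c,C$, and those implicit in $\asymp$, may depend on $B,r,\Delta,\bar m$ and a fixed $\eta\in(0,1)$. They may also depend on $s$ where $s$ is said to be bounded. The constant $C_0$ is sufficiently large and depends only on $B$. All statements are for large $n$ (or $R$), and the lower bounds assume $B\ge B_0(r,\Delta)$.

Theorem 1 bounds the error of the proposed estimator for unequal depths. For $j=1,2$, put
$$I_j=\frac1n+\int_1^\Omega\frac{d\omega}{\omega^j\nu(\omega)}.$$

**Theorem 1.** *Suppose that $s\le n$, $\min_iD_i\ge C_0\log n$, $1\le\Omega\le n$ and $\nu(\Omega)\ge1/n$. Under every law in $\mathcal P$, with probability at least $1-1/n$,*
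$$\sup_{\tau\in\Delta}\|\hat\gamma(\tau)-\gamma(\tau)\|\le C\Big\{\Omega^{-r}+\sqrt{s\log(np)\,I_2}+s^{3/2}\log(np)\,I_1\Big\}.$$

For the minimax results we work in the regime
$$s\ge4,\qquad p\ge\max(s^2,n^\eta),\qquad s^2\log p\le n^{1-\eta}. \tag{3.1}$$
Theorems 2–4 hold for both $\mathcal P$ and $\mathcal P^*$.

**Theorem 2.** *Assume (3.1).*

*(a) If $D_i=D\ge C_0\log n$ for all $i$, then*
$$\mathfrak R\asymp\sqrt{\frac{s\log p}{n}}+(D\log n)^{-r/2}.$$

*(b) If $\max_iD_i\le C_0\log n$, then $\mathfrak R\ge c(\log n)^{-r}$.*

For unequal depths, let $n(\omega)=\#\{i:D_i\ge\omega^2\}$ and, with $1/0=\infty$,
$$\rho=\sup_{\omega\ge1}\ \min\big[\omega^{-r},\ \{\omega\,n(\omega)\}^{-1/2}\big].$$

**Theorem 3.** *Assume (3.1), with $s$ bounded, $p\le n^{1/\eta}$ and $\min_iD_i\ge C_0\log n$. Then*
$$c\rho(\log n)^{-r/2}\le\mathfrak R\le C\rho\log n.$$

The factor $\omega$ multiplying $n(\omega)$ shows that high frequencies need deep specimens, but relatively few of them. This suggests a design problem.

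Let each subject have one visit, and let $R$ be the budget. A *fixed design* chooses $n$ and depths $D_i\ge1$ with $\sum_iD_i\le R$. A *sequential design* enrolls at most $R$ subjects and sees each response at enrollment. At each step it uses all the data so far to choose a subject and a depth $d\ge1$, and it receives fresh Poisson counts with means $de^{Z_j}$. The depths must sum to at most $R$.

**Theorem 4.** *Suppose that $s\ge4$, $p\ge\max(s^2,R^\eta)$ and $s^4\log p\le R^{1-\eta}$.*

*(a) The infimum of $\mathfrak R$ over fixed designs is of order $(s\log p/R)^{r/(2r+1)}$. This order is attained by*
$$\Omega=\Big(\frac R{s\log p}\Big)^{\frac1{2r+1}},\quad n=\Big\lfloor\frac R{5\sqrt\Omega}\Big\rfloor,\quad D_i=\max\big[C_0\log R,\ \min\{\Omega^2,(n/i)^{4/3}\}\big]. \tag{3.2}$$
*The lower bound holds even when the error is measured at a single level in $\Delta$.*

*(b) Every fixed design with a common depth has $\mathfrak R\ge c\{s\log p/(R\log R)\}^{r/(2r+2)}$.*

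*(c) Every sequential design has $\mathfrak R\ge cR^{-r/(2r+1)}$.*

*(d) Let $s$ be bounded and $p\le R^{1/\eta}$. For each $\tau_0\in\Delta$, there are a sequential design and an estimator with $\|\hat\beta(\tau_0)-\beta(\tau_0)\|\le CR^{-1/2}(\log R)^{5/2}$ with probability at least $0.9$. Condition (C4) is not needed for this part.*

Parts (c) and (d) show that a globally concerned analysis can need polynomially more reads than a locally concerned one.

We turn to variable selection. The *selection threshold* $\mathfrak S$ of a class is the infimum of those $\epsilon$ for which some selector recovers $S_\Delta$ with probability at least $0.9$ whenever $\min_{j\in S_\Delta}\|\beta_j\|_{L^2(\Delta)}\ge\epsilon$.

**Theorem 5.** *Assume (3.1), with $s$ bounded and a common depth $D\ge C_0\log n$. Then*
$$\mathfrak S(\mathcal P)\asymp\sqrt{\frac{\log p}n}+(D\log n)^{-r/2},$$
$$\mathfrak S(\mathcal P^*)\asymp\sqrt{\frac{\log p}n}+\min\Big\{(D\log n)^{-r/2},\ \Big(\frac{\log p}n\Big)^{1/4}\Big\}.$$

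Read noise hides a rapidly oscillating coefficient function to first order. When the model holds at all levels, however, $\int_0^1\beta_j^2$ is the coefficient of $Z_j^2$ in $E(Y^2\mid Z)$, and this cannot be hidden. When the model holds only on $\Delta$, the unrestricted tails can cancel it.

## 4. Discussions

Finite depth changes the rate of log-contrast quantile regression, and the allocation of reads changes it again. Randomly assigning a small fraction of specimens to deep sequencing improves the exponent over any common depth. The range of levels over which the model is assumed does not affect the estimation rates obtained here, but it has a large effect on variable selection.

The results have limits. Theorem 3 leaves a logarithmic gap, and below logarithmic depth we give only a lower bound. Theorems 3, 4(d) and 5 assume bounded sparsity. As in Shi et al. (2022), all relative abundances are of order $1/p$. Structural zeros and extra-Poisson technical noise are not covered. The procedures use $B$, $s$ and $r$, their constants are conservative, and we have not studied their finite-sample performance.

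## Supplementary Material

### S1. Proof of Theorem 1

**Lemma 1.** *Let $|z|\le B$, $N\sim\mathrm{Poisson}(De^z)$ and $m_0=\lceil e^{-B}D/2\rceil\ge4$. The following hold for $|\operatorname{Re}a|\le1$.*

*(a) $EA(a;N)=e^{az}\{1+\epsilon(a)\}$, where $\epsilon$ is entire, $\epsilon(0)=0$ and $|\epsilon(a)|\le C\exp\{-cD+(\operatorname{Im}a)^2/m_0\}$.*

*(b) $A(a;N)=\exp\{a\tilde z+\Lambda(a)\}$, where $\tilde z$ is real, $|\tilde z|\le C$, $\Lambda(0)=\Lambda'(0)=0$ and $|\Lambda''(a)|\le2/m_0$.*

*Proof.* Write $\mu=De^z$ and $a=\sigma+\mathrm it$. For $x>1$, the product formula gives
$$\Big|\frac{\Gamma(x)}{\Gamma(x+\mathrm it)}\Big|^2=\prod_{l\ge0}\Big\{1+\frac{t^2}{(x+l)^2}\Big\}\le e^{t^2/(x-1)}. \tag{S.1}$$
The series for the incomplete gamma function gives
$$e^{-\mu}\sum_{l\ge m_0}\frac{\mu^l}{\Gamma(l+1-a)}=\mu^a\Big\{1-\frac1{\Gamma(m_0-a)}\int_\mu^\infty u^{m_0-a-1}e^{-u}du\Big\}.$$
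By (S.1), the term subtracted in braces has modulus at most $e^{t^2/m_0}\Pr\{\mathrm{Gamma}(m_0-\sigma)>\mu\}$. This probability is at most $Ce^{-cD}$, because $m_0\le\mu/2+1$.

Again by (S.1), removing the counts above $2e^BD$ changes the expectation by at most $De^{t^2/m_0}E\{NI(N>2\mu)\}\le Ce^{-cD+t^2/m_0}$. Setting $A=1$ outside the permitted range contributes at most $Ce^{-cD}$. This proves (a).

Part (b) is trivial outside the permitted range. Inside it, $\tilde z=(\Gamma'/\Gamma)(N+1)-\log D$ lies within $1/N$ of $\log(N/D)$, and $\Lambda''(a)=-\sum_{l\ge1}(N+l-a)^{-2}$. ∎

Below, $b$ ranges over $s'$-sparse vectors with $\|b\|\le B$, and $v$ over $2s'$-sparse unit vectors. Put $\mathcal E_i(\omega)=\exp\{c_0^2\omega^2/(2D_i)\}$. For $\omega>1$,
$$w_i\mathcal E_i\le\frac1{\nu(c_0\omega)},\qquad\sum_iw_i^2\mathcal E_i^2=\frac1{\nu(c_0\omega)}. \tag{S.2}$$

**Step 1: one visit.** Let $\tilde V=(1,\tilde z_1,\dots,\tilde z_p)^\top$. By Lemma 1(b), the contribution of one visit to $v^\top T_i$, before averaging, is $e^{\mathrm i\omega(Y-b^\top\tilde V)}G(\omega)$, where
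$$G(\omega)=\Big\{v^\top\tilde V+\sum_jv_j\Lambda_j'(-\mathrm i\omega b_j)\Big\}\exp\Big\{\sum_j\Lambda_j(-\mathrm i\omega b_j)\Big\}.$$
The two sums have moduli at most $2B\omega/m_0$ and $B^2\omega^2/m_0$. With $\zeta=1+|v^\top\tilde V|$, it follows that
$$|G(\omega)|\le C\zeta\mathcal E_i(\omega),\qquad\text{and}\qquad|G(\omega)-G(0)|\le C\zeta\omega\ \text{ for }\omega\le1. \tag{S.3}$$
Here $G(0)$ is real and $\zeta\le C\sqrt s$. Given $Z$, the $\tilde z_j$ are independent and bounded, with means $Z_j+O(e^{-cD_i})$. Hence $E\zeta^2\le C$.

**Step 2: bias.** Lemma 1(a) gives $E\{\mathbf A(a)\mid Y,Z\}=e^{a^\top V}\prod_j\{1+\epsilon_j(a_j)\}$. Cauchy's estimate gives $|\epsilon_j'(\mathrm it)|\le Ce^{-cD_i+2t^2/m_0}$. At $a=-\mathrm i\omega b$, at most $s'$ factors differ from one. Differentiating there yields
$$\big|E\,v^\top T_i(\omega,b)-E\{v^\top Ve^{\mathrm i\omega(Y-V^\top b)}\}\big|\le Cs^{3/2}e^{-cD_i}\mathcal E_i(\omega).$$
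By (S.2) and the assumptions of the theorem, these errors contribute at most $C/n$ to $E\,v^\top\hat\Psi_\tau(b)$ when $C_0$ is large.

In the main term, the weights sum to one. Restoring the frequencies in $(0,1/n)$ changes it by at most $n^{-1}E|v^\top V(Y-V^\top b)|\le C/n$. By Fourier inversion, the main term then equals
$$E\big[v^\top V\{(\mathcal K_h*F)(V^\top b\mid Z)-\tau\}\big],\qquad h=c_0/\Omega,$$
where $\mathcal K_h$ is the kernel with Fourier transform $\kappa(h\,\cdot)$. This kernel is rapidly decreasing, and its moments of positive order vanish. Taylor's formula, (C2) and (C4) give
$$|E\,v^\top\hat\Psi_\tau(b)-v^\top\Psi_\tau(b)|\le C(\Omega^{-r}+n^{-1}).$$

**Step 3: fluctuation.** Write $v^\top\hat\Psi_\tau(b)=\sum_i\xi_i$, with one independent term per subject. By (S.3) and the boundedness of the sine integral, the first term of (2.2) and the frequencies up to one contribute at most $C\zeta/n$ for each visit.

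For frequencies above one, condition on $Z$ and the counts at that visit. Then $G$ is fixed and $Y$ has density at most $B$. By Plancherel's identity in $Y$, the conditional second moment of this contribution is at most
$$C\zeta^2\int_{1<\omega\le\Omega/c_0}w_i^2\mathcal E_i^2\,\omega^{-2}\,d\omega.$$
Jensen's inequality over visits, together with (S.2), now gives
$$\sum_iE\xi_i^2\le CI_2,\qquad\max_i|\xi_i|\le C\sqrt s\,I_1.$$

On each fixed support, Lemma 1(b) and (S.2) show that $b\mapsto v^\top\hat\Psi_\tau(b)$ is Lipschitz with constant $n^C$. We may therefore restrict $b$ to polynomially fine nets and $v$ to $1/2$-nets, with $\exp\{Cs\log(np)\}$ pairs in total. The score is affine in $\tau$, so it is enough to consider $\tau\in\{0,1\}$. Bernstein's inequality and Step 2 show that, with probability at least $1-1/n$,
$$\sup_{\tau,b,v}|v^\top\{\hat\Psi_\tau(b)-\Psi_\tau(b)\}|\le e_n:=C\Big\{\Omega^{-r}+\sqrt{s\log(np)I_2}+s^{3/2}\log(np)I_1\Big\}.$$

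**Step 4: iteration.** Write $\gamma=\gamma(\tau)$ and $u=V^\top(b-\gamma)$. Conditions (C2) and (C3) give $\|\Psi_\tau(b)\|\le C\|b-\gamma\|$ and
$$(b-\gamma)^\top\Psi_\tau(b)\ge B^{-1}E\{|u|\min(|u|,B^{-1})\}\ge c\|b-\gamma\|^2.$$
The last step uses the Paley–Zygmund inequality and $\|b-\gamma\|\le2B$. For a small fixed $\lambda$, it follows that $\|b-\gamma-\lambda\Psi_\tau(b)\|\le q\|b-\gamma\|$ with $q<1$.

Let $x=b-\lambda\hat\Psi_\tau(b)$, and let $J$ be the union of the coordinates kept by $H_{s'}$ and the support of $\gamma$. Then $\|x_J-H_{s'}x\|^2$ is the sum of the $|J|-s'$ smallest squared entries of $x_J$. Also, $\|x_J-\gamma\|^2$ is at least the sum of the $|J|-s-1$ smallest. Since $|J|\le s'+s+1$, the first quantity is at most $1/K$ times the second. (If $s'\ge p+1$, the first quantity is zero.) The next iterate $b^+$ therefore satisfies
$$\|b^+-\gamma\|\le(1+K^{-1/2})(q\|b-\gamma\|+\lambda e_n). \tag{S.4}$$
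For large $K$ this is a contraction, and the final error is at most $C(e_n+1/n)$. The zero-sum projection does not increase it. ∎

### S2. Constructions for the lower bounds

We take the visits to be independent, so there are at most $\bar mn$ independent specimens. Additional subjects can be ignored, so $n$ may be any upper bound on the number of subjects in the lemmas below.

Choose $a>0$ with $\Delta\subset[4a,1-4a]$, and put $k=\lceil2\log n\rceil$. Fix a smooth symmetric density $g_0$ supported in $[-1/2,1/2]$. Let $g$ be its convolution with $k$ uniform densities on $[-1/(2k),1/(2k)]$. Then $\|g^{(j)}\|_1\le(2k)^j$ for $j\le k$, and each derivative of fixed order is bounded uniformly in $k$. The inequality $g'^2\le2\|g''\|_\infty g$ gives $\int g'^2/g\le C$.

Given an interval $I$ and $w>0$, convolve the indicator of the $w$-neighborhood of $I$ with $g(\cdot/w)/w$. The resulting *cutoff* equals one on $I$ and vanishes outside its $2w$-neighborhood. Its $j$th derivative is bounded by $(2k/w)^j$ for $j\le k$. Let $\chi$ be the cutoff with $I=[3a,1-3a]$ and $w=a$. Its derivatives of fixed order are bounded uniformly in $k$.

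Fix a smooth distribution function $F_0$, with density $f_0\le1$ supported in $[-1,2]$, such that $F_0(y)=y$ on $[a,1-a]$. Let $Q_0$ be its quantile function.

Take independent variables $x\sim g$, $U\sim\text{Uniform}(0,1)$ and $Z_2,\dots,Z_p\sim\text{Uniform}(-1,1)$. We set either $Z_1=Z_2+x$ or $Z_1=Z_2+e^x$. In both cases $Z$ is a well-conditioned linear image of independent bounded variables with bounded densities, and $\|EZ\|\le C$. Thus (C2) holds, and (C5) follows by expansion in products of orthogonal polynomials.

Put $X_j=Z_{2j+1}-Z_{2j+2}$ for $1\le j\le p'=\lfloor p/2\rfloor-1$. Most of our alternatives have the form
$$Z_1=Z_2+x,\qquad Y=x+Q_0(U)+h(U,X). \tag{S.5}$$

**Lemma 2.** *Let $h$ be linear in $X$, smooth in $u$ and zero for $u\notin[a,1-a]$. Suppose it involves at most $(s-2)/2$ of the $X_j$, each with a coefficient not identically zero on $\Delta$. Suppose that $|\partial_u^jh|\le C|t|\omega^j$ for $0\le j\le r$, where $\omega\ge1$ and $t=t(X)$. If $\omega\sup|t|$ and $\omega^{2r}Et^2$ are sufficiently small, then (S.5) belongs to $\mathcal P^*$.*

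*Proof.* Since $|\partial_uh|\le1/2$, the conditional quantile is $Z_1-Z_2+Q_0(\tau)+h(\tau,X)$ at every level. The conditional density of $Y-x$ lies in $[2/3,2]$ on $[a,1-a]$ and equals $f_0$ elsewhere. This gives (C1) and (C3).

After rescaling by $\omega$, the map $u\mapsto u+h(u,X)$ is the identity plus a function whose first $r$ derivatives are $O(|t|\omega)$. The same is then true of its inverse. Undoing the scaling gives $|F^{(r)}|\le C(1+|t|\omega^r)$, and hence (C4). ∎

Let $q=\lfloor(s-2)/2\rfloor$, with $s\ge4$ and $p\ge s^2$ large. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there is a set $\Theta_\delta\subset\mathbb R^{p'}$ of $q$-sparse vectors of norm $\delta$, with pairwise distances at least $c\delta$ and $\log|\Theta_\delta|\ge cs\log p$. For $\theta\in\Theta_\delta$ and $t=\theta^\top X$, we have $|t|\le2\sqrt s\,\delta$ and $Et^4\le C\delta^4$.

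We use Fano's inequality in the following form. For any reference law $Q$, the average error probability in testing among $\{P_\theta:\theta\in\Theta\}$ is at least $1-\{\max_\theta\mathrm{KL}(P_\theta,Q)+\log2\}/\log|\Theta|$.

**Lemma 3.** *Suppose that $s\ge4$, $p\ge s^2$ is large and $s^2\log p\le n$. In $\mathcal P^*$, even if $Z$ is observed, $\mathfrak R\ge c\sqrt{s\log p/n}$ and $\mathfrak S\ge c\sqrt{\log p/n}$.*

*Proof.* Use (S.5) with $h=\theta^\top X\chi(u)$. The conditional density of $Y-x$ differs from $f_0$ by $O(|\theta^\top X|)$, and only where $f_0=1$. The divergence from the law with $\theta=0$ is therefore at most $C\|\theta\|^2$ per specimen. Apply Fano's inequality to $\Theta_\delta$ with $\delta=c\sqrt{s\log p/n}$. For selection, apply it to the $p'$ coordinate vectors multiplied by $c\sqrt{\log p/n}$. ∎

The next lemma describes what the counts cannot resolve. We reveal $Z_2,\dots,Z_p$ and condition on them, so that $N_1$ is the only informative count.

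**Lemma 4.** *Let $\bar D\ge\max(D,k)$ and $M=\sqrt{k\bar D}$. For a measurable $\Phi$ with $|\Phi|\le1$, put $\mathcal H(y)=E\Phi(x+y,N_1)$. Then*
$$\|\mathcal H^{(j)}\|_\infty\le C^kM^j,\qquad 0\le j\le k. \tag{S.6}$$
*Suppose further that $\chi_1$ is supported in $[0,1]$ with $|\chi_1^{(j)}|\le(CM)^j$ for $j\le k$, and that $\varrho$ is smooth and $2\pi/\omega$-periodic with mean zero. Then*
$$\Big|\int\mathcal H\cdot(\chi_1\varrho)'\Big|\le\omega\|\varrho\|_\infty(CM/\omega)^k. \tag{S.7}$$

*Proof.* Let $\mu(x)=De^{Z_1}$, an entire function of $x$, and let $\pi_l(x)=e^{-\mu(x)}\mu(x)^l/l!$. At complex points within distance $\varepsilon\le1$ of $[-1,1]$, we have $|\mu|\le CD$ and $|\arg\mu|\le C\varepsilon$. At such points,
$$\sum_l|\pi_l|=e^{|\mu|-\operatorname{Re}\mu}\le e^{CD\varepsilon^2}.$$
Cauchy's formula with $\varepsilon=\sqrt{k/\bar D}$ gives $\sum_l|\pi_l^{(j)}(x)|\le C^kM^j$ on $[-1,1]$. Now
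$$\mathcal H(y)=\sum_l\int\Phi(u,l)(\pi_lg)(u-y)\,du,$$
so (S.6) follows from Leibniz's rule and $k\le M$.

The integral in (S.7) equals $-\int\mathcal H'\chi_1\varrho$. Integrate by parts $k-1$ more times, using periodic antiderivatives of $\varrho$ with mean zero. Each antiderivative gains a factor of at most $2\pi/\omega$ in supremum norm. Then apply (S.6). ∎

**Lemma 5.** *Let $\bar D\ge k$ and $M=\sqrt{k\bar D}$. If at most $n_1$ subjects have depth above $\bar D$, then in $\mathcal P^*$,*
$$\mathfrak R\ge c\min\{M^{-r},(n_1kM)^{-1/2}\}.$$

*Proof.* Take $Z_1=Z_2+e^x$ and $Y=\exp(x+\varepsilon)=(Z_1-Z_2)e^\varepsilon$, with $\varepsilon$ independent of $Z$. At every level, $\beta_1(\tau)=-\beta_2(\tau)=\exp\{Q_\varepsilon(\tau)\}$.

Fix $\tau_0\in\Delta$. Let $\chi_1$ be the cutoff for $I=\{\tau_0\}$ and $w=ak/M$, and let $\omega=C_1M$ with $C_1$ large. Compare two distribution functions for $\varepsilon$, namely $F_0$ and
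$$F_1(y)=F_0(y)+\delta\chi_1(y)\cos\{\omega(y-\tau_0)\}.$$
If $\delta\le c\omega^{-r}$, then $|F_1'-f_0|\le1/2$ and $|F_1^{(j)}|\le C$ for $j\le r$. Both laws therefore belong to $\mathcal P^*$. Their values of $\beta_1(\tau_0)$ differ by at least $c\delta$.

By (S.7), a specimen of depth at most $\bar D$ contributes at most $e^{-k}\le n^{-2}$ to the total variation distance. Any other specimen has divergence at most $\int(F_1'-f_0)^2\le C\delta^2\omega^2w\le C\delta^2kM$. The total variation distance between the samples is thus at most $\bar m/n+C\delta\sqrt{n_1kM}$. This is below $1/2$ when $\delta$ is a small multiple of the stated minimum, and the two-point testing bound completes the proof. ∎

### S3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The lower bounds follow from Lemma 3 and from Lemma 5 with $n_1=0$, taking $\bar D=D$ in (a) and $\bar D=C_0\log n$ in (b).

For the upper bound, let $\epsilon=\eta/(4r)$ and $\Omega=\min\{n,\sqrt{\epsilon D\log n}\}$. Since $\nu(\omega)=ne^{-\omega^2/D}$, splitting the integral at $\sqrt D$ gives $I_2\le C(1+n^\epsilon/\sqrt D)/n$. Also $I_1\le Cn^{\epsilon-1}\log n$. By (3.1), the last term in Theorem 1 is $o(\sqrt{s\log p/n})$.

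If $D\ge n^{2\epsilon}$, the middle term is $O(\sqrt{s\log p/n})$. Otherwise it is $O(n^{(\epsilon-\eta)/2})$. This is smaller than $(D\log n)^{-r/2}$, which is then at least $n^{-\eta/4}(\log n)^{-r/2}$. ∎

*Proof of Theorem 3.* Note that $n^{-1/2}\le\rho\to0$. Take $\Omega=(2\rho)^{-1/r}$. For $1\le\omega\le\Omega$, the definition of $\rho$ forces $\omega n(\omega)\ge\rho^{-2}$. Since $\nu(\omega)\ge n(\omega)/e$, we obtain $\nu(\Omega)\ge1/e$, $I_2\le C\rho^2\log n$ and $I_1\le C\Omega\rho^2\le C\rho$. Theorem 1 gives the upper bound.

If $\omega^2\ge k$, Lemma 5 with $\bar D=\omega^2$ gives
$$\mathfrak R\ge ck^{-r/2}\min[\omega^{-r},\{\omega n(\omega)\}^{-1/2}].$$
If $\omega^2<k$, then $n(\omega)=n$, and the same inequality follows from Lemma 3. Take the supremum over $\omega$. ∎

### S4. Proof of Theorem 4

Let $\Omega$ be as in (3.2). The assumptions imply that $\Omega$ grows polynomially in $R$ and that $\sqrt s\,\Omega^{1-r}\le1$. Fix a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$.

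**Upper bound in (a).** Comparison with an integral gives $\sum_iD_i\le4n\sqrt\Omega+C_0n\log R\le R$. For $1\le\omega\le\Omega$, we have $\nu(\omega)\ge\lfloor n\omega^{-3/2}\rfloor/e\ge cn\omega^{-3/2}$. Hence $I_2\le C\Omega/R$ and $I_1\le C\Omega^2/R$. Theorem 1 bounds the error by $C\Omega^{-r}(1+\sqrt s\,\Omega^{1-r})\le C\Omega^{-r}$.

**Lower bound in (a).** Fix $\tau_0\in\Delta$, and use (S.5) with
$$h=\theta^\top X\,\phi\{\Omega(u-\tau_0)\},\qquad\theta\in\Theta_\delta,\quad\delta=c\Omega^{-r}.$$
Lemma 2 applies. Reveal $Z_2,\dots,Z_p$ and also the rank $U$. Given these, $x_0=Y-Q_0(U)$ has density $g(\cdot-h)$. Given $x_0$ as well, $N_1$ is Poisson with mean $D_ie^{Z_2+x_0-h}$. Thus the likelihood involves the value of $h$ but not its derivative.

Define a reference law with the same distribution of the revealed variables. Under it, $N_1$ has mean $D_ie^{Z_2+x_0}$. The density of $x_0$ is $g$ when $|U-\tau_0|>1/\Omega$, and otherwise it is
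$$g_1=(1-\delta^2)g+\tfrac14\delta^2I_{[-2,2]}.$$
Since $|g(y-h)-g(y)|\le|h||g'(y)|+Ch^2$ and $|h|\le1$,
$$\int\frac{\{g(y-h)-g_1(y)\}^2}{g_1(y)}\,dy\le C(h^2+h^4/\delta^2+\delta^2).$$
The divergence between the Poisson laws is at most $CD_ih^2$. Both contributions vanish unless $|U-\tau_0|\le1/\Omega$. The divergence of the whole sample from the reference law is therefore at most
$$C\sum_i(1+D_i)\delta^2/\Omega\le CR\delta^2/\Omega=Cc^2s\log p.$$
For small $c$, Fano's inequality gives a lower bound of order $\delta$ at $\tau_0$.

**Part (b).** Put $\omega_*=\{R\log R/(s\log p)\}^{1/(2r+2)}$ and $D_*=\omega_*^2/\log R$. If the common depth is at most $D_*$, apply Lemma 5 with $R$ as the bound on the number of subjects, $\bar D=D_*$ and $n_1=0$. Otherwise there are at most $R/D_*$ subjects, and Lemma 3 applies because $s^2\log p\le R/D_*$. In both cases $\mathfrak R\ge c\omega_*^{-r}$.

**Part (c).** Put $\omega=R^{1/(2r+1)}$ and $\delta=c\omega^{-r}$. Choose $L\asymp\omega$ points $u_l\in\Delta$ more than $2/\omega$ apart. For $\sigma\in\{0,1\}^L$, use (S.5) with
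$$h_\sigma=\delta X_1\sum_l\sigma_l\phi\{\omega(u-u_l)\}.$$
At the outset, reveal $(Y,U,Z_2,\dots,Z_p)$ for all $\lfloor R\rfloor$ potential subjects. Let $\sigma^l$ be $\sigma$ with entry $l$ flipped. Since $\int g'^2/g\le C$, the squared Hellinger distance between the laws of the revealed data under $\sigma$ and $\sigma^l$ is at most $CR\delta^2/\omega$.

Consider a hybrid law in which the revealed data are drawn under $\sigma$, while the counts of taxon 1 have log-intensity $Z_2+Y-Q_0(U)-h_{\sigma^l}$. Let $R_l$ be the total depth spent on subjects with $|U-u_l|\le1/\omega$. By the chain rule, the divergence of $P_\sigma$ from the hybrid law is at most $C\delta^2E_\sigma R_l$. The hybrid law and $P_{\sigma^l}$ have the same conditional law given the revealed data. Hence
$$\mathrm{TV}(P_\sigma,P_{\sigma^l})\le C\delta\big(\sqrt{E_\sigma R_l}+\sqrt{R/\omega}\big).$$
Since $\sum_lR_l\le R$, the average over $l$ is at most $C\delta\sqrt{R/\omega}\le1/2$. Averaged over $\sigma$ and $l$, every estimator of $\sigma_l$ therefore errs with probability at least $1/4$. A uniform error below $\delta/2$ would recover all of $\sigma$, so $\mathfrak R\ge\delta/2$.

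**Part (d).** Run (2.3) for $\lceil K\log R\rceil$ iterations. At each iteration, estimate the score at the current $b$ from $n'=\lfloor cR/\log^3R\rfloor$ fresh subjects, as follows.

Let $L=\lceil\frac12\log_2n'\rceil$. For one subject, consider independent batches of counts at depths $C_14^l\log R$, $l=0,\dots,L$. Let $\tilde V_l$ be computed from batch $l$ as in Section S1. Put $\varepsilon=Y-b^\top V$, $\varepsilon_l=Y-b^\top\tilde V_l$ and $J_l=I(\varepsilon_l\le0)$. For large $C_1$, Poisson tail bounds show that
$$\mathcal G=\{|\varepsilon_l-\varepsilon|\le2^{-l}\text{ for all }l\}$$
has probability at least $1-1/R$.

Sequence batch $0$. After batch $l<L$, continue only if $|\varepsilon_l|\le2^{1-l}$ and a fair coin shows heads. If $l^*$ is the last batch sequenced, put
$$\hat J=J_0+\sum_{l=1}^{l^*}2^l(J_l-J_{l-1}).$$
Averaging over the coins gives $J_l$ at the first $l$ with $|\varepsilon_l|>2^{1-l}$, or $J_L$ if there is no such $l$. On $\mathcal G$, this equals $I(\varepsilon\le0)$ unless $|\varepsilon|\le2^{-L}$. By (C3) and Lemma 1, each coordinate of $\tilde V_0(\hat J-\tau_0)$ therefore has bias $O(2^{-L})$ as an estimator of $\Psi_{\tau_0}(b)$.

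Moreover,
$$\Pr(l^*\ge l)\le2^{-l}\{\Pr(|\varepsilon|\le6\cdot2^{-l})+1/R\}\le C4^{-l}.$$
Since $|\hat J|\le2^{l^*+1}$, we have $E\hat J^2\le CL$. The expected depth per subject is at most $CL\log R$.

By Bernstein's inequality, with probability at least $0.95$, all coordinates of the averaged scores at all iterations have error at most $C\log R/\sqrt{n'}$. Since $s$ is bounded, (S.4) holds with $e_n=CR^{-1/2}(\log R)^{5/2}$. The expected total depth is at most $Cn'\log^3R\le R/20$ for small $c$. Stop if the budget would be exceeded; by Markov's inequality this has probability at most $0.05$. ∎

### S5. Proof of Theorem 5

Put $M=\sqrt{kD}\asymp\sqrt{D\log n}$.

**Upper bounds.** Thresholding $\|\hat\beta_j\|_{L^2(\Delta)}$ and applying Theorem 2 gives $\mathfrak S\le C(\sqrt{\log p/n}+M^{-r})$ in both classes. It remains to prove $\mathfrak S(\mathcal P^*)\le C(\log p/n)^{1/4}$.

In $\mathcal P^*$, the conditional law of $Y$ is that of $V^\top\gamma(U)$. Thus $|Y|\le C$ and
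$$E(Y^2\mid Z)=V^\top\Sigma V,\qquad\Sigma=\int_0^1\gamma(\tau)\gamma(\tau)^\top d\tau.$$
Consider symmetric matrices $H$ with $\|H\|_F\le B^2$ and at most $s+1$ nonzero rows. For these, put
$$\mathcal L(H)=E(V^\top HV)^2-2E(Y^2V^\top HV).$$
Conditions (C2) and (C5), with bounded $s$, give
$$\mathcal L(H)-\mathcal L(\Sigma)=E\{V^\top(H-\Sigma)V\}^2\ge c\|H-\Sigma\|_F^2.$$

The coefficients of $\mathcal L$ are expectations of monomials in $Z$ of degree at most four, possibly multiplied by $Y^2$. Replace each monomial by the corresponding partial derivative of $\mathbf A$ at zero. By Lemma 1 and Cauchy's estimate, this statistic is bounded and has conditional bias $O(e^{-cD})$. Average over visits and then over subjects to obtain $\hat{\mathcal L}$.

By Hoeffding's inequality, all coefficients of $\hat{\mathcal L}-\mathcal L$ are $O(\sqrt{\log p/n})$ with probability at least $1-1/n$. On this event, a minimizer $\hat\Sigma$ of $\hat{\mathcal L}$ satisfies
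$$c\|\hat\Sigma-\Sigma\|_F^2\le C\sqrt{\log p/n}\,\|\hat\Sigma-\Sigma\|_F.$$
Now $\Sigma_{jj}=0$ for $j\notin S_\Delta$, and $\Sigma_{jj}\ge\|\beta_j\|_{L^2(\Delta)}^2$ for $j\in S_\Delta$. Thresholding $\hat\Sigma_{jj}$ proves the claim.

**Lower bound in $\mathcal P$.** Lemma 3 supplies the term $\sqrt{\log p/n}$ in both classes. Put $\omega=C_1M$ with $C_1$ large, $\delta=c\omega^{-r}$ and $t=\delta X_1$. Write the inverse of $u\mapsto u+t\sin\omega u$ as $y\mapsto y+\varrho_t(y)$. The function $\varrho_t$ is odd and $2\pi/\omega$-periodic, so it has mean zero. As in Lemma 2, $|\varrho_t^{(j)}|\le C|t|\omega^j$ for $j\le r$.

Take $Z_1=Z_2+x$, and let $Y-x$ have conditional distribution function $F_0+\chi\varrho_t$. This law belongs to $\mathcal P$, and for $\tau\in\Delta$,
$$Q_Y(\tau\mid Z)=\tau+Z_1-Z_2+\delta\sin(\omega\tau)(Z_3-Z_4).$$
Taxa 3 and 4 thus have signal strength at least $c\delta$. By (S.7), each specimen is within $n^{-2}$ in total variation of its law at $\delta=0$, under which these taxa are irrelevant. Hence $\mathfrak S(\mathcal P)\ge cM^{-r}$.

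**Lower bound in $\mathcal P^*$.** Put
$$\omega=\max\{C_1M,(n/\log p)^{1/(4r)}\},\qquad\delta=c\omega^{-r}.$$
For $j\le p'$, let $P_j$ be the law (S.5) with $h=t\chi(u)\sin\omega u$ and $t=\delta X_j$. These laws belong to $\mathcal P^*$ by Lemma 2. They have distinct relevant sets and signal strength at least $c\delta$. Let $\bar P_j$ be obtained by replacing the phase $\omega U$ by an independent uniform phase $\vartheta$.

We first compare $P_j$ with $\bar P_j$. For $\mathcal H$ as in Lemma 4, put
$$G(u,\vartheta)=\mathcal H\{u+t\chi(u)\sin\vartheta\}-\mathcal H(u).$$
This vanishes for $u\notin[a,1-a]$. For $1\le l\le k$, the $l$th derivative in $u$ of the inner function is at most $2(2k/a)^{l-1}$ in modulus. A set of $k$ elements has at most $\binom kl k^{k-l}$ partitions into $l$ blocks. Faà di Bruno's formula and (S.6) therefore give
$$|\partial_u^kG|\le C^k(M+k^2)^k.$$

Let $G_l(u)$ be the Fourier coefficients of $G$ in $\vartheta$. The conditional expectations of $\Phi$ under $P_j$ and $\bar P_j$ differ by
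$$\Big|\sum_{l\ne0}\int G_l(u)e^{\mathrm il\omega u}du\Big|\le\sum_{l\ne0}\Big\{\frac{C(M+k^2)}{|l|\omega}\Big\}^k\le n^{-2}.$$
Here we integrated by parts $k$ times and used $\omega/k^2\to\infty$. The laws of the observed samples under $P_j$ and $\bar P_j$ are thus within $\bar m/n$ in total variation.

Next we compare $\bar P_j$ with the law at $h=0$. For small $t'$, the density of $Q_0(U)+t'\chi(U)$ has a uniformly bounded second derivative in $t'$. Averaging over $t'=t\sin\vartheta$ removes its linear term. Under $\bar P_j$, the conditional density of $Y-x$ therefore differs from $f_0$ by $O(t^2)$, and only where $f_0=1$. The divergence of the sample is at most $Cn\delta^4\le Cc^4\log p$.

For small $c$, Fano's inequality shows that every test of $j$ has average error probability at least $1/2$ under the laws $\bar P_j$. Under the laws $P_j$, this probability is at least $1/2-\bar m/n$. Hence
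$$\mathfrak S(\mathcal P^*)\ge c\min\{M^{-r},(\log p/n)^{1/4}\}.\qquad∎$$
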